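\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Db}{\Delta_\beta}

\title{Ergodicity and Sharp First-Order Bias of Adaptive Stepsizing\\ for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent SA-SGLD adapts the stepsize of stochastic gradient Langevin dynamics to a moving average of squared gradient norms and then reweights the samples. Rajpal, Leimkuhler and Jiang obtained an $O(h)$ bias bound for smooth observables and smooth potentials with Lipschitz gradient, taking ergodicity and high moment bounds as hypotheses. We prove both hypotheses. We also show that the bias is $O(h)$ in weighted total variation, with no logarithmic loss, and that the $L^p$ error after $n$ steps is $O(h+(nh)^{-1/2})$ for every measurable observable of polynomial growth. The gradient may be discontinuous and, once the lower bound on the stepsize is removed, may grow superlinearly. This covers the star potential and posteriors of bias-free ReLU networks. The order $h$ is attained for every admissible nonincreasing time-rescaling kernel, and our growth condition is necessary for power potentials.
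\end{abstract}

\section{Introduction}
\noindent The posterior of a Bayesian neural network (BNN) has steep regions as well as flat ones, and no single stepsize suits both. The SA-SGLD method of Rajpal, Leimkuhler and Jiang \cite{RLJ} addresses this by rescaling time. Their main theorem says that a reweighted average of the iterates converges, with a bias of the order of the base stepsize $h$. That theorem is conditional: it assumes that the chain is ergodic and has bounded moments of high order, and the authors leave both points open. It also requires a smooth solution of the Poisson equation, a $C^4$ potential with globally Lipschitz gradient, and small gradient noise. It therefore does not apply to posterior probabilities of events, to ReLU networks, or to the star potential that motivates the method. We prove an unconditional theorem that covers these cases. We also show that the lower bound on the stepsize, on which the earlier analysis relies, makes the algorithm diverge almost surely on the star potential, and that removing it restores ergodicity and first-order accuracy.

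\section{Background}
\subsection{Stochastic Gradient MCMC (SGMCMC)}
The target is the measure $\pi\propto e^{-\beta U}$ on $\R^d$, which is invariant for the diffusion with generator
\[
\mathcal L=-\nabla U\cdot\nabla+\Db,\qquad \Db:=\beta^{-1}\Delta .
\]
SGLD \cite{WT} is the Euler scheme for this diffusion with a minibatch gradient. At a fixed stepsize its bias is of order one for smooth observables \cite{VZT}, and in Wasserstein distance for strongly convex potentials \cite{PW}. For smooth superlinear drifts, first-order bounds are known for modified fixed-step schemes, with $C_b^4$ observables \cite{LL} and, for a tamed SGLD, in Wasserstein distance \cite{ZC}. For bounded measurable drifts on a finite time interval, the Euler scheme has order $1/2$ in total variation, and order one up to a logarithm under a condition on the divergence of the drift \cite{BJ}. Our condition on $\Delta U$ is of the same kind. In all these works the stepsize is deterministic.

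\subsection{Adaptive SGMCMC}
Steps that depend on the current state can stabilize the Euler scheme. With exact drifts, ergodicity was proved in \cite{LMS}, and uniform-in-time strong error bounds were proved under contractivity in \cite{FG}. More recently, \cite{WHL} obtained polynomial ergodicity and Wasserstein order $1/2$, allowing multiplicative noise. A drift correction that preserves $\pi$ under time rescaling is studied in \cite{LLLH}. With noisy gradients, \cite{Sahin} bounds the Fisher information of a time-averaged law without assuming dissipativity. These stepsize rules have no memory, so their analysis does not involve an auxiliary variable.

\subsection{SamAdams}
SamAdams \cite{LLW} sets $dt=\psi(\zeta)\,d\tau$, where $\zeta$ is an exponential moving average of a monitor function. Its standard kernel is
\begin{equation}\label{eq:kernel}
\psi(\zeta)=m+\frac{M-m}{1+\zeta^r},\qquad 0<m<M,\quad r>0 .
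\end{equation}
The analysis in \cite{LLW} gives finite-time weak error bounds for kinetic Langevin dynamics with exact gradients. SA-SGLD is the overdamped, stochastic gradient version, and Theorem~1 of \cite{RLJ} is the only long-time result for it that we know of.

\section{Methodology}
We study the recursion of \cite{RLJ}. Fix $\alpha,\beta,\delta>0$, and put $\rho=e^{-\alpha h}$ and $\kappa=(1-\rho)/\alpha$. Let the minibatches $\xi_n$ be i.i.d., and let $\varepsilon_n\sim\mathcal N(0,I_d)$ be i.i.d.\ and independent of them. With $G_n=G(\theta_n,\xi_n)$,
\begin{align*}
\zeta_{n+1}&=\rho\zeta_n+\kappa(\|G_n\|^2+\delta),\\
\Delta t_{n+1}&=h\psi(\zeta_{n+1}),\\
\theta_{n+1}&=\theta_n-\Delta t_{n+1}G_n+\sqrt{2\beta^{-1}\Delta t_{n+1}}\,\varepsilon_{n+1}.
\end{align*}
Then $Y_n=(\theta_n,\zeta_n)$ is a Markov chain on $\R^d\times[0,\infty)$, which we start at a deterministic point. The estimator of $\pi(f)$ is
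\[
\mathcal A_n=\frac1{T_n}\sum_{k=1}^n\Delta t_kf(\theta_k),\qquad T_n=\sum_{k=1}^n\Delta t_k .
\]
We allow kernels that vanish at infinity, such as \eqref{eq:kernel} with $m=0$.

Three features of the scheme shape the analysis. First, the step is correlated with the gradient noise that it multiplies. We absorb this correlation by including $\psi(\zeta)$ in the Lyapunov function. Second, no Gaussian noise acts on $\zeta$, so the usual one-step minorization is unavailable. We couple the positions exactly and let the monitors approach each other. Third, for measurable $f$ the solution of the Poisson equation is too rough for a Taylor expansion. We treat the Gaussian step without any expansion, through the identity
\begin{equation}\label{eq:identity}
e^{u\Db}(\Omega_u-u\Db)=\Omega_u,\qquad \Omega_u=\omega(-u\Db),\qquad \omega(x)=\frac{x}{e^x-1},
\end{equation}
used at the random value $u=\Delta t_k$. It follows by Fourier transform from $e^{-x}(\omega(x)+x)=\omega(x)$.

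\section{Theoretical Results}\label{sec:results}
Appendix~\ref{app:proofs} contains the proofs for this section. Write $\jb\theta=(1+\|\theta\|^2)^{1/2}$. We assume the following, for some $\nu\in[0,1)$, an integer $\ell\ge1$ and positive constants $\psi_\pm,K,a,b,c_0$.
\begin{enumerate}
\item[A1.] The kernel $\psi$ is Lipschitz on $[0,\infty)$, and $\psi_-(1+\zeta)^{-\nu}\le\psi(\zeta)\le\psi_+(1+\zeta)^{-\nu}$.
\item[A2.] The potential $U$ is locally Lipschitz. Its distributional Laplacian is a signed Radon measure with
\[
|\Delta U|(B(x,s))\le K\jb x^\ell s^{d-1},\qquad x\in\R^d,\quad 0<s\le1 .
\]
\item[A3.] The map $G$ is measurable, $\E G(\theta,\xi)=\nabla U(\theta)$ for almost every $\theta$, and $\E\|G(\theta,\xi)\|^p\le C_p\jb\theta^{\ell p}$ for all $\theta$ and $p\ge1$.
\item[A4.] There is a measurable $D(\theta,\xi)$, with $\sup_\theta\E|D(\theta,\xi)|^p<\infty$ for all $p\ge1$, such that
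\begin{equation}\label{eq:diss}
\theta\cdot G(\theta,\xi)\ge c_0\|G(\theta,\xi)\|^{2-2\nu}+D(\theta,\xi)\jb\theta^2-b .
\end{equation}
Moreover, one of the following holds:
\begin{enumerate}
\item[(a)] $\nu=0$ and $\E\min(\psi_-D,\psi_+D)\ge a$ for all $\theta$;
\item[(b)] $\E D\ge a$ for all $\theta$, and $\psi$ is nonincreasing with $\zeta|\psi'(\zeta)|\le K\psi(\zeta)$ almost everywhere.
\end{enumerate}
\end{enumerate}
Condition A2 allows $\nabla U$ to jump across hypersurfaces, and no continuity of $G$ is required. Each statement below uses the moment bounds in A3 and A4 only up to a finite order.

Call a kernel \emph{admissible} if it satisfies A1 and the conditions on $\psi$ in A4(b). If $\zeta_0>0$, then $\zeta_n\ge\min(\zeta_0,\delta/\alpha)$ for all $n$, so we may make \eqref{eq:kernel} constant below this level without changing the chain. It is then admissible, with $\nu=0$ if $m>0$, and with $\nu=r$ if $m=0$ and $r<1$.

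\begin{lemma}[Uniform moment bounds of every order]\label{lem:moments}
Assume A1--A4, and let $\Lambda(\theta,\zeta)=\jb\theta^{4\ell}+\zeta$. For every integer $j\ge2$ there are $h_0,C>0$ such that, for all $h\le h_0$ and all $Y_0$,
\[
\sup_{n\ge0}\E\Lambda(Y_n)^j\le C\Lambda(Y_0)^j .
\]
\end{lemma}

Let $\mathcal C_q$ be the class of Borel functions with $|F(x,z)|\le\jb x^q$ and $|F(x,z)-F(x,z')|\le\jb x^q|z-z'|$. Put $\mathsf d_q(\mu,\mu')=\sup_{F\in\mathcal C_q}|\mu(F)-\mu'(F)|$. This distance dominates the weighted total variation distance between the $\theta$-marginals.

\begin{theorem}[Ergodicity and $O(h)$ bias in total variation]\label{thm:main}
Assume A1--A4. Fix $q\ge0$, $p\ge2$ and an integer $j\ge q+2$. There is $h_0>0$ such that the following hold for all $h\le h_0$, all $Y_0$, all $n\ge1$ and all Borel $f$ with $|f|\le\jb\cdot^q$.
\begin{enumerate}
\item[(i)] The chain has a unique invariant probability measure $\widetilde\pi_h$. It satisfies $\widetilde\pi_h(\Lambda^j)\le C$ and
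\[
\sum_{k\ge0}\lambda^k\,\mathsf d_q\big(\mathrm{Law}(Y_k),\widetilde\pi_h\big)\le C_h\Lambda(Y_0)^j,
\]
where $\lambda=\lambda(h)>1$ if $\nu=0$, and $\lambda=1$ otherwise.
\item[(ii)] Let $\pi_h(f)=\widetilde\pi_h[\psi(\zeta)f(\theta)]/\widetilde\pi_h[\psi(\zeta)]$. Then
\[
\mathcal A_n\to\pi_h(f)\quad\text{almost surely},\qquad |\E\mathcal A_n-\pi_h(f)|\le C_h/n .
\]
\item[(iii)] The bias is of first order in weighted total variation:
\[
\sup_{|f|\le\jb\cdot^q}|\pi_h(f)-\pi(f)|\le Ch .
\]
\item[(iv)] After $n$ steps,
\[
\|\mathcal A_n-\pi(f)\|_{L^p}\le C\Big(h+\frac1{\sqrt{nh}}\Big),\qquad
\Big|\frac{\E[T_n\mathcal A_n]}{\E T_n}-\pi(f)\Big|\le C\Big(h+\frac1{nh}\Big).
\]
\end{enumerate}
The constants do not depend on $n$ or $f$, and $C$ does not depend on $h$. In (ii) and (iv) they may depend on $Y_0$.
\end{theorem}

By (iv), accuracy $\epsilon$ for the probability of any event costs $O(\epsilon^{-3})$ minibatch gradients of fixed batch size. The ratio in (iv) is the limit obtained by pooling many independent runs of length $n$.

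\paragraph{Comparison with the earlier theorem.}
In \cite{RLJ}, $\psi$ is Lipschitz with values in $[m,M]$, the gradient $\nabla U$ is Lipschitz, $\theta\cdot\nabla U\ge a_0\|\theta\|^2-b_0$, and $\E\|G-\nabla U\|^2\le\sigma^2\jb\theta^2$. The stepsize condition there forces $a_0m>\sigma M$. In this setting A1 and A2 hold with $\nu=0$ and $\ell=1$, and \eqref{eq:diss} holds with $b=a_0+b_0$ and
\[
D=a_0+\jb\theta^{-2}\big(\theta\cdot(G-\nabla U)-c_0\|G\|^2\big).
\]
Since $\E\min(mD,MD)\ge a_0m-M\E|D-a_0|\ge a_0m-\sigma M-Cc_0$, condition A4(a) holds for small $c_0$. Since $\E D\ge a_0-Cc_0$, condition A4(b) holds for the kernel \eqref{eq:kernel} with no restriction on $\sigma$.

We do ask for moments of the gradient noise beyond the fourth, in place of the high moments of $\theta_n$ assumed in \cite{RLJ}. For a finite dataset they follow from the variance bound, because $\xi$ takes finitely many values. Some such condition is implicit in \cite{RLJ}, because $mh\|G_n\|\le\|\theta_{n+1}-\theta_n\|+\sqrt{2Mh/\beta}\,\|\varepsilon_{n+1}\|$. Parts (ii) and (iii) then contain all the conclusions of the earlier theorem.

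\section{Examples}
The statements of this section are proved in Appendix~\ref{app:examples}.

\subsection{Motivational Examples}
We say that the chain \emph{diverges} if $\|\theta_n\|+\zeta_n\to\infty$ almost surely, for every $h>0$ and every starting point. It then has no invariant probability measure.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\psi$ be any admissible kernel, and let $G=\nabla U$.
\begin{enumerate}
\item \emph{Gaussian potential.} If $U=\|\theta\|^2/2$, there is $c>0$ such that $\pi_h(\|\cdot\|^2)-\pi(\|\cdot\|^2)\ge ch$ for all small $h$.
\item \emph{Power potentials.} Let $U=\|\theta\|^{k+1}/(k+1)$ with $k\ge1$. If $k(1-2\nu)\le1$, Theorem~\ref{thm:main} applies. If $k(1-2\nu)>1$, the chain diverges.
\item \emph{Star potential.} Let $U(x,y)=x^2+1000x^2y^2+y^2$. If $\nu\ge1/2$, Theorem~\ref{thm:main} applies. If $\nu=0$, the chain diverges.
\end{enumerate}
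\end{proposition}

Thus no fixed choice of $\alpha,\delta,m,M,r$ improves the order of the bias. The star potential is run in \cite{RLJ} with $r=1/2$. For this exponent the chain is ergodic for small $h$ when $m=0$, and diverges for every $m>0$. The escape can take very long, so it need not be visible in a simulation.

\subsection{Bayesian Neural Networks}
Consider a fully connected ReLU network with $J\ge2$ weight matrices and no bias vectors. Let $L_i$ be the cross-entropy loss on the $i$th of $N$ data points. With a Gaussian prior and a uniformly drawn minibatch $\xi$ of fixed size,
\[
U(\theta)=\frac{\|\theta\|^2}{2\sigma_0^2}+\sum_{i=1}^NL_i(\theta),\qquad
G(\theta,\xi)=\frac{\theta}{\sigma_0^2}+\frac N{|\xi|}\sum_{i\in\xi}\nabla L_i(\theta).
\]
We set $\nabla L_i=0$ where $L_i$ is not differentiable.

\begin{proposition}[ReLU posteriors]\label{prop:relu}
Theorem~\ref{thm:main} applies to this model for every admissible kernel with $\nu\ge(J-2)/(J-1)$, whatever the data, widths, batch size and prior variance.
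\end{proposition}

For three layers one can take \eqref{eq:kernel} with $m=0$ and $r=1/2$.

\section{Conclusion}
SA-SGLD is ergodic under conditions that can be checked on the potential, the gradient estimator and the kernel. Reweighting recovers the target to first order in total variation, even for discontinuous gradients, and this order is sharp. With a kernel that decays fast enough, these guarantees extend to potentials on which fixed-step SGLD diverges.

\section{Limitations and Future Work}
We do not track the dependence of the constants on the dimension. Parts (iii) and (iv) of Theorem~\ref{thm:main} are uniform in $h$, but we do not quantify how $\lambda$ and $C_h$ depend on $h$. The rate $\alpha$ is fixed as $h\to0$, so the regime $\alpha h\gg1$ of the network experiments in \cite{RLJ} is not covered. Neither is the horseshoe prior, which has heavy tails and a pole.

\appendix
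\section{Details of the Examples}\label{app:examples}
In one-step computations, $(\theta',\zeta')$ is the successor of $(\theta,\zeta)$, and $t=h\psi(\zeta)$, $t'=h\psi(\zeta')$. The divergence argument adapts the one for fixed steps in \cite{MSH}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{The assumptions.} In all three cases A2 and A3 hold for large $\ell$. For power potentials, including the Gaussian, $\theta\cdot G=\|\theta\|^{k+1}$ and $\|G\|^{2-2\nu}=\|\theta\|^{k(2-2\nu)}$. If $k(1-2\nu)\le1$, the second exponent is at most $k+1$, so \eqref{eq:diss} holds with $c_0=D=1/2$. For the star potential,
\[
\theta\cdot G=2\|\theta\|^2+4000x^2y^2,\qquad
\|G\|\le(2+2000|xy|)\|\theta\|\le1001(1+\|\theta\|^2+x^2y^2).
\]
If $\nu\ge1/2$, then $\|G\|^{2-2\nu}\le1+\|G\|$, so \eqref{eq:diss} holds with $c_0=1/1001$ and $D=1$.

\emph{The lower bound.} Let $U=\|\theta\|^2/2$ and $(\theta,\zeta)\sim\widetilde\pi_h$. A primitive $\Psi$ of $h\psi$ is concave, so
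\[
t'(\zeta'-\zeta)\le\Psi(\zeta')-\Psi(\zeta)\le t(\zeta'-\zeta).
\]
The middle term has mean zero. With $g=\|\theta\|^2+\delta$ we have
\[
\kappa g=\rho(\zeta'-\zeta)+(1-\rho)\zeta'=(\zeta'-\zeta)+(1-\rho)\zeta .
\]
Hence $\kappa\E[t'g]\le(1-\rho)\E[t'\zeta']=(1-\rho)\E[t\zeta]\le\kappa\E[tg]$. Since $\E t'=\E t$ and $\E\|\theta'\|^2=\E\|\theta\|^2$,
\[
\E[t\|\theta\|^2]\ge\E[t'\|\theta\|^2]=\frac d\beta\,\E t+\frac12\E[t'^2\|\theta\|^2].
\]
By Cauchy--Schwarz, $\E[t'^2\|\theta\|^2]\,\E\|\theta\|^2\ge(\E[t'\|\theta\|^2])^2\ge(d\,\E t/\beta)^2$. Therefore
\[
\pi_h(\|\cdot\|^2)-\frac d\beta\ge\frac{d^2\,\E t}{2\beta^2\,\E\|\theta\|^2}\ge ch,
\]
where we used $\E t\ge h\psi_-/\E(1+\zeta)$ and the moment bound in Theorem~\ref{thm:main}(i).

\emph{Divergence.} Fix $h>0$. We find sets $E_R\subset\{\|\theta\|\ge R\}$ such that, for large $R$, a step from $E_R$ lands in $E_{2R}$ whenever its Gaussian increment has norm at most $R$.

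For a power potential take $E_R=\{\|\theta\|\ge R,\ \zeta\le\|\theta\|^{2k}\}$ with $R\ge1$. On this set $1+\zeta'\le(A\|\theta\|)^{2k}$, for some $A\ge2$ independent of $R$. For large $R$,
\[
t'\|G\|\ge h\psi_-A^{-2k\nu}\|\theta\|^{k(1-2\nu)}\ge(A+2)\|\theta\| .
\]
Thus $\|\theta'\|\ge A\|\theta\|$, and the new state is in $E_{2R}$. For the star potential take $E_R=\{|x|,|y|\ge R\}$. The gradient step multiplies $x$ by $1-t'(2+2000y^2)$, which is at most $-3$ for large $R$ because $t'\ge h\psi_-$. So $|x'|\ge2R$, and likewise $|y'|\ge2R$.

The Gaussian increment exceeds $R$ with conditional probability at most $CR^{-2}$. Summing over $R,2R,4R,\dots$ shows that, for large $R$, the event $\mathcal E=\{\|\theta_n\|\to\infty\}$ has probability at least $1/2$ from every point of $E_R$. On a bounded set of states, $\zeta'$ and $G$ are bounded and $t'$ is bounded below. So $E_R$ is reached in one step with probability bounded below, and $\Prob_Y(\mathcal E)$ is bounded below on that set. By L\'evy's zero--one law, $\Prob_{Y_n}(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely. Almost every path that visits the bounded set infinitely often therefore lies in $\mathcal E$. No such path lies in $\mathcal E$, so these paths have probability zero.
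\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Write $L_i(\theta)=l_i(z_i(\theta))$, where $z_i$ is the vector of logits. The function $l_i$ is convex and nonnegative, with bounded first and second derivatives. The map $z_i$ is positively homogeneous of degree $J$, with local Lipschitz constant at most $C\jb\theta^{J-1}$. Hence $\|G\|\le C\jb\theta^{J-1}$, which gives A3 and $\|G\|^{2-2\nu}\le C\jb\theta^2$. Where $L_i$ is differentiable,
\[
\theta\cdot\nabla L_i=J\,z_i\cdot\nabla l_i(z_i)\ge J\big(l_i(z_i)-l_i(0)\big)\ge-Jl_i(0).
\]
So $\theta\cdot G\ge\sigma_0^{-2}\|\theta\|^2-C$, and A4(b) holds with $D=1/(2\sigma_0^2)$ and small $c_0$.

As a function of a single weight, $z_i$ is continuous and piecewise affine, and the number of pieces is bounded in terms of the architecture. Thus, on any segment in the $k$th coordinate direction inside $x+[-1,1]^d$, the derivative of $U$ along the segment has variation at most $C\jb x^{2J-2}$. Integrating over the other coordinates shows that $\partial_k^2U$ is a measure of total variation at most $C\jb x^{2J-2}s^{d-1}$ on $x+(-s,s)^d$. This gives A2.
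\end{proof}

\section{Theoretical Results}\label{app:proofs}
Several ingredients come from earlier work. As in \cite{RLJ}, we study time averages through the Poisson equation, following \cite{MST,VZT}. Perturbed test functions with a slowly varying parameter are standard in stochastic approximation \cite{KY}. A discrete Poisson corrector is used for a fixed-step nonsmooth sampler in \cite{XZ}, and $\omega$ in \eqref{eq:identity} is the generating function of the Euler--Maclaurin formula. Balancing $\Delta t\|G\|^2$ against $\theta\cdot G$ is the stability mechanism of \cite{FG,ZC}. Our treatment of the correlation between step and noise is related to a telescoping argument for AdaGrad \cite{WZMC}. The coupling is an asymptotic coupling \cite{HMS}, and the loss of memory it exploits is that of chains with complete connections \cite{DF}. That dissipativity implies a Poincar\'e inequality is well known \cite{BBCG}.

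Throughout, $P$ is the transition operator, $t_n=\Delta t_n$, and $y_n=\theta_{n-1}-t_nG_{n-1}$ is the position before the Gaussian increment. We put $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1},\varepsilon_1,\dots,\varepsilon_n)$ and write $\gamma_u$ for the density of $\mathcal N(0,2\beta^{-1}uI_d)$. We take $h\le\min(1,1/\alpha,1/\psi_+)$, so that $h/2\le\kappa\le h$ and $t_n\le1$. We define $\nabla U=\E G$ at every point. In both cases of A4,
\begin{equation}\label{eq:meandiss}
\theta\cdot\nabla U(\theta)\ge c\jb\theta^2-b .
\end{equation}

\subsection{Uniform moment bounds}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Step 1: one step of the position.} Put $X=\jb\theta^2$, $i=2\ell j$ and $y=\theta-t'G$. Since $\zeta'\ge\kappa\|G\|^2$, for small $h$ we have
\[
t'\|G\|^2\le2\psi_+h^{1-\nu}\|G\|^{2-2\nu}\le2c_0\|G\|^{2-2\nu}.
\]
So \eqref{eq:diss} gives $\jb y^2\le X(1-2t'D)+2bt'$. Expand $\jb{\theta'}^{2i}$ in the Gaussian increment. The linear term has mean zero, so $\E_\varepsilon\jb{\theta'}^{2i}\le\jb y^{2i}+Ct'\jb y^{2i-2}$. The binomial formula then yields
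\begin{equation}\label{eq:onestep}
\E_\varepsilon\jb{\theta'}^{2i}\le X^i(1-2it'D+t'B),\qquad B=C(1+|D|)^i(h+X^{-1}).
\end{equation}

\emph{Step 2: correlation between step and noise.} We claim that $W=X^i(1+\eta\psi(\zeta))$ satisfies
\begin{equation}\label{eq:Wdrift}
PW\le W-ch(1+\zeta)^{-\nu}X^i+Ch
\end{equation}
for a suitable fixed $\eta\in[0,1/\psi_+]$ and all small $h$. In case (a), $\E[t'D]\ge ah$, and the claim follows from \eqref{eq:onestep} with $\eta=0$.

In case (b), put $\bar\psi=\psi(\rho\zeta)$ and $s=\bar\psi-\psi(\zeta')\in[0,\bar\psi]$. Then
\[
\bar\psi-\psi(\zeta)\le K\bar\psi\log(1/\rho)=K\alpha h\bar\psi,\qquad
s(2ihD-\eta)\le\bar\psi\,i^2h^2D^2/\eta .
\]
Substituting $t'=h(\bar\psi-s)$ and using these two bounds gives
\begin{align*}
&(1+\eta\psi(\zeta'))(1-2it'D+t'B)\\
&\qquad\le1+\eta\bar\psi-2ih\bar\psi D+s(2ihD-\eta)+2i\eta\psi_+h\bar\psi|D|+2h\bar\psi B\\
&\qquad\le1+\eta\psi(\zeta)-h\bar\psi\Big[2iD-\eta(K\alpha+2i\psi_+|D|)-\frac{i^2hD^2}{\eta}-2B\Big].
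\end{align*}
Choose first $\eta>0$ and then $h_0$ so small that the bracket has mean at least $ia-C/X$. Then $PW\le W-\frac12iah\bar\psi X^i+Ch$. Since $\bar\psi\ge\psi_-(1+\zeta)^{-\nu}$, this proves \eqref{eq:Wdrift}.

\emph{Step 3: the joint drift.} By convexity, $\zeta'^j\le\rho\zeta^j+(1-\rho)\alpha^{-j}(\|G\|^2+\delta)^j$. Hence $\E\zeta'^j\le(1-\alpha h/2)\zeta^j+Ch\Lambda^{j/2}$. Set $V_j=W+\zeta^j$. Since $1+\zeta\le\Lambda$ and $j-\nu>j/2$,
\begin{equation}\label{eq:drift}
c\Lambda^j\le V_j\le C\Lambda^j,\qquad PV_j\le V_j-ch\Lambda^{j-\nu}+Ch .
\end{equation}

\emph{Step 4: uniformity in time.} For $\nu>0$ this drift is not geometric, so we combine the orders $j$ and $j+2$. Let $R_k=R+\epsilon hk$ and $Z_k=\min(V_j,V_{j+2}/R_k^2)$. We claim that, for large $R$ and small $\epsilon$, both independent of $h$,
\[
PZ_k\le Z_{k+1}+ChR_k^{-2}.
\]
At a point where $V_{j+2}>R_{k+1}^2V_j$ we have $\Lambda\ge cR$, and so $PZ_k\le PV_j\le V_j=Z_{k+1}$. At any other point $\Lambda\le CR_{k+1}$, and \eqref{eq:drift} gives $PV_{j+2}\le(1-c'h/R_{k+1})V_{j+2}+Ch$. With $\epsilon=c'/2$ we have $1-c'h/R_{k+1}\le(R_k/R_{k+1})^2$, and dividing by $R_k^2$ proves the claim.

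Iterating gives $P^nZ_0\le Z_n+Ch\sum_kR_k^{-2}\le V_j+C$. Finally $V_j\le Z_0+C$, because the two functions differ only where $\Lambda\le CR$. Thus $P^nV_j\le V_j+C$.
\end{proof}

From now on, $h_0$ is small enough that Lemma~\ref{lem:moments} holds for the finitely many orders we use. Since $nh/T_n\le n^{-1}\sum_{k\le n}1/\psi(\zeta_k)$, for any fixed exponent $p$ we have
\begin{equation}\label{eq:inverse}
\|nh/T_n\|_{L^p}\le C .
\end{equation}
We use Burkholder's inequality in the form $\|\sum_k\mu_k\|_{L^p}^2\le C_p\sum_k\|\mu_k\|_{L^p}^2$, for martingale differences $\mu_k$ and $p\ge2$.

\subsection{Ergodicity}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: existence.} Because $G$ is only measurable, $P$ need not be Feller. The chain $(y_n,\zeta_n)$ is Feller, however. Its transition operator sends a bounded continuous $F$ to
\[
(y,z)\mapsto\int\gamma_{h\psi(z)}(x-y)\,\E F\big(x-h\psi(z')G(x,\xi),z'\big)\,dx,\qquad z'=\rho z+\kappa(\|G(x,\xi)\|^2+\delta),
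\]
which is continuous by dominated convergence. By Lemma~\ref{lem:moments} with $Y_0=0$, its averaged laws are tight, and any weak limit is invariant. Adding the Gaussian increment to such a limit gives an invariant law $\widetilde\pi_h$ for $P$. Lower semicontinuity of moments gives $\widetilde\pi_h(\Lambda^j)\le C$, uniformly in $h$. In the rest of this subsection, constants may depend on $h$.

\emph{Step 2: a coupling and its returns.} Run two copies $Y_n,\widetilde Y_n$ with the same minibatches. At each step, given the two states and the minibatch, couple the two Gaussian laws of the new positions maximally. Put $\bar\Lambda_n=\Lambda(Y_n)+\Lambda(\widetilde Y_n)$ and $\bar V_n=V_j(Y_n)+V_j(\widetilde Y_n)$. By \eqref{eq:drift}, there is a bounded set $\mathcal K$ of pairs outside which
\[
\lambda_0\E\bar V_1\le\bar V_0-c\bar\Lambda_0^{j-1}.
\]
Here $\lambda_0=1$ if $\nu>0$. If $\nu=0$ we can take $\lambda_0>1$, and we choose it so that $\lambda_0^2\rho<1$. By optional stopping, the hitting time $\tau_{\mathcal K}$ is almost surely finite and
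\begin{equation}\label{eq:return}
\E\Big[\lambda_0^{\tau_{\mathcal K}}+\sum_{n<\tau_{\mathcal K}}\lambda_0^n\bar\Lambda_n^{j-1}\Big]\le C\bar V_0 .
\end{equation}

\emph{Step 3: one attempt.} Start in $\mathcal K$, and let $\tau=\inf\{n\ge1:\theta_n\ne\widetilde\theta_n\}$. For $n\ge1$ define
\[
\zeta_n^*=\zeta_n+\rho^{n-1}(\widetilde\zeta_1-\zeta_1)\in[0,\zeta_n+\widetilde\zeta_1],\qquad t_n^*=h\psi(\zeta_n^*).
\]
Put $y_1^*=\widetilde y_1$, and $y_n^*=\theta_{n-1}-t_n^*G_{n-1}$ for $n\ge2$. These quantities depend only on the first copy, the minibatches and $\widetilde Y_0$. For $n\le\tau$ they equal $\widetilde\zeta_n$, $\widetilde t_n$ and $\widetilde y_n$. Let
\[
I_n=\log\frac{\gamma_{t_n}(\theta_n-y_n)}{\gamma_{t_n^*}(\theta_n-y_n^*)} .
\]
The maximal coupling can be realized by drawing $\theta_n$ first and, for $n\le\tau$, setting $\widetilde\theta_n=\theta_n$ with probability $e^{-(I_n)_+}$, using an independent uniform variable. Hence
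\[
\Prob(\tau=n)\le\E|I_n|,\qquad \Prob(\tau=\infty)=\E e^{-\sum_n(I_n)_+}\ge e^{-\sum_n\E|I_n|}.
\]
By A1 and A3, $\E|I_1|\le C$. For $n\ge2$,
\[
I_n=\frac d2\log\frac{t_n^*}{t_n}-\frac{\|\varepsilon_n\|^2}2+\frac\beta{4t_n^*}\Big\|\sqrt{2t_n/\beta}\,\varepsilon_n+(t_n^*-t_n)G_{n-1}\Big\|^2,
\]
and therefore
\[
|I_n|\le C|t_n-t_n^*|\Big(\frac1{t_n}+\frac1{t_n^*}\Big)\big(1+\|\varepsilon_n\|^2+\|G_{n-1}\|^2\big).
\]
We have $|t_n-t_n^*|\le C\rho^n|\zeta_1-\widetilde\zeta_1|$ and $1/t_n+1/t_n^*\le C(1+\zeta_n+\widetilde\zeta_1)$. H\"older's inequality and Lemma~\ref{lem:moments} give $\E|I_n|\le C\rho^n$. Thus, uniformly on $\mathcal K$, for some $\epsilon_0>0$,
\begin{equation}\label{eq:attempt}
\Prob(\tau<\infty)\le1-\epsilon_0,\qquad
\E[\lambda_0^\tau\bar V_\tau;\tau<\infty]\le\sum_n\lambda_0^n\,\Prob(\tau=n)^{1/2}\|\bar V_n\|_{L^2}\le C .
\end{equation}

\emph{Step 4: repeated attempts.} Let $\tau'$ be the first time $n\ge\tau$ at which the pair is in $\mathcal K$. By \eqref{eq:return} and \eqref{eq:attempt}, $\E[\lambda_0^{\tau'};\tau<\infty]\le C$. Take $\lambda=\lambda_0^s$ with $s>0$ small. By H\"older's inequality,
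\[
\E[\lambda^{\tau'};\tau<\infty]\le C^s(1-\epsilon_0)^{1-s}\le1-\epsilon_0/2 .
\]
Define
\[
\Gamma_N(Y_0,\widetilde Y_0)=\sum_{n=0}^N\lambda^n\mathsf d_q\big(\mathrm{Law}(Y_n),\mathrm{Law}(\widetilde Y_n)\big)
=\sup_{F_0,\dots,F_N\in\mathcal C_q}\E\sum_{n=0}^N\lambda^n\big(F_n(Y_n)-F_n(\widetilde Y_n)\big).
\]
Its supremum $\Gamma_N^*$ over $\mathcal K$ is finite by Lemma~\ref{lem:moments}, and is nondecreasing in $N$. For a start in $\mathcal K$, split the last sum at $\tau$ and $\tau'$.

The term $n=0$ is bounded. For $1\le n<\tau$, the $n$th term is at most $\lambda^n\rho^{n-1}\jb{\theta_n}^q|\zeta_1-\widetilde\zeta_1|$, and these bounds have summable means. The terms with $\tau\le n<\tau'$ contribute at most $C$, by \eqref{eq:return}, \eqref{eq:attempt} and $\jb\theta^q\le\Lambda^{j-1}$. By the strong Markov property, the terms with $n\ge\tau'$ contribute at most $(1-\epsilon_0/2)\Gamma_N^*$. So $\Gamma_N^*\le C$, uniformly in $N$.

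For an arbitrary start, splitting at $\tau_{\mathcal K}$ and using \eqref{eq:return} gives $\Gamma_N\le C\bar V_0$. Fix $F_0,\dots,F_N$, integrate over $\widetilde Y_0\sim\widetilde\pi_h$, take the supremum and let $N\to\infty$. This proves the bound in (i). In particular $P^nF\to\widetilde\pi_h(F)$ pointwise for every bounded Lipschitz $F$, which gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $F$ be a multiple of a function in $\mathcal C_q$, with $\widetilde\pi_h(F)=0$. By (i), $\widehat F=\sum_{k\ge0}P^kF$ satisfies $|\widehat F|\le C\Lambda^j$ and $F=\widehat F-P\widehat F$. Hence
\[
\sum_{k=1}^nF(Y_k)=\sum_{k=1}^n\big(\widehat F(Y_k)-P\widehat F(Y_{k-1})\big)+P\widehat F(Y_0)-P\widehat F(Y_n).
\]
By Lemma~\ref{lem:moments} and Burkholder's inequality, $n^{-1}\sum_{k=1}^nF(Y_k)$ has mean $O(1/n)$ and $L^4$ norm $O(n^{-1/2})$. By Borel--Cantelli it tends to zero almost surely.

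Put $\psi_*=\widetilde\pi_h(\psi)>0$. Let $\Sigma_n$ and $\Sigma_n'$ be these averages for $F=\psi\,(f-\pi_h(f))$ and $F=\psi-\psi_*$. Then $E_n:=\mathcal A_n-\pi_h(f)=\Sigma_n/(\psi_*+\Sigma_n')\to0$ almost surely. Moreover,
\[
E_n=\frac{\Sigma_n}{\psi_*}-\frac{\Sigma_n\Sigma_n'}{\psi_*^2}+\frac{E_n\Sigma_n'^2}{\psi_*^2}.
\]
By \eqref{eq:inverse}, $\|E_n\|_{L^2}\le\|\Sigma_n\|_{L^4}\|nh/T_n\|_{L^4}\le C$. So each of the three terms has mean $O(1/n)$.
\end{proof}

\subsection{First-order bias}
Constants are again independent of $h$. Fix a Borel $f$ with $|f|\le\jb\cdot^q$, and put $\bar f=f-\pi(f)$. For a function $g$ on $\R^d$ we write
\[
g=O_\infty(\epsilon)\ \text{ if }\ |g(x)|\le C\epsilon\jb x^N,\qquad
g=O_1(\epsilon)\ \text{ if }\ \int|g(x)|\jb x^{-N}dx\le C\epsilon .
\]
Here $C$ and $N$ may depend on $q$, but not on $f$, $h$ or the parameters $u,s\in(0,1]$ below. The first bound implies the second, with a larger $N$. Integrating \eqref{eq:meandiss} along rays gives $U\ge c\|x\|^2-C$, so $g=O_1(\epsilon)$ implies $\pi(|g|)\le C\epsilon$.

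Both bounds are preserved by multiplication by an $O_\infty(1)$ function. Since $\jb{x-y}\le\sqrt2\jb x\jb y$, they are also preserved by convolution with any kernel $k$ such that $\int|k|\jb y^Ndy\le C_N$ for all $N$. We use three further facts.
\begin{enumerate}
\item[F1.] Let $\varsigma$ be one of $\omega(x)$, $\omega'(x)$, $x\omega'(x)$. Then $\varsigma(-u\Db)$ is convolution with $u^{-d/2}k(\cdot/\sqrt u)$ for a Schwartz function $k$. So, for each $i\ge0$, the operator $u^{i/2}\nabla^i\varsigma(-u\Db)$ preserves both bounds. In particular this applies to $\Omega_u$ and to $\widetilde\Omega_u:=u\,\partial_u\Omega_u=-u\,\omega'(-u\Db)\Db$.
\item[F2.] The resolvent $\mathcal R=(1-\Db)^{-1}$ is convolution with the Bessel kernel $k_{\mathcal R}=\int_0^\infty e^{-u}\gamma_u\,du$. Both $k_{\mathcal R}$ and $\nabla k_{\mathcal R}$ are integrable against polynomial weights, so $\mathcal R$ and $\nabla\mathcal R$ preserve both bounds. The kernel decays exponentially. It is bounded if $d=1$, and at most $C\|y\|^{3/2-d}$ near zero if $d\ge2$.
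\item[F3.] Let $B_s=B(0,s)$. If $g\in H^1(B_2)$ is a weak solution of $\Delta g+\mathbf b\cdot\nabla g=F$ with $\mathbf b$ and $F$ bounded, then $g\in C^1(B_2)$ and
\[
\|g\|_{C^1(B_1)}+\|g\|_{H^2(B_1)}\le C(d,\|\mathbf b\|_\infty)\big(\|g\|_{L^2(B_2)}+\|F\|_\infty\big);
\]
see \cite[Theorems 8.8, 8.17, 8.32 and Corollary 8.36]{GT}. Summing over unit balls shows that $g,\Db g=O_\infty(1)$ implies $\nabla^2g=O_1(1)$.
\end{enumerate}

\begin{lemma}[Poisson equation]\label{lem:poisson}
The equation $\mathcal L\phi=\bar f$ has a weak solution $\phi\in C^1$ with $\phi,\nabla\phi,\Db\phi=O_\infty(1)$.
\end{lemma}
\begin{proof}
For $g\in C_c^\infty$, integration by parts gives $\pi[g^2(\beta x\cdot\nabla U-d)]=2\pi[g\,x\cdot\nabla g]$. By \eqref{eq:meandiss} and density, $\pi(\jb x^2g^2)\le C\pi(g^2+\|\nabla g\|^2)$ on $H^1(\pi)$. With Rellich's theorem this makes the embedding $H^1(\pi)\subset L^2(\pi)$ compact, so $\pi$ satisfies a Poincar\'e inequality. The Lax--Milgram theorem gives $\phi$ with $\|\phi\|_{H^1(\pi)}\le C$ and
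\[
\beta^{-1}\pi(\nabla\phi\cdot\nabla g)=-\pi(\bar fg)\qquad\text{for all }g\in H^1(\pi).
\]
Thus $\mathcal L\phi=\bar f$ weakly. By F3, $\phi$ is $C^1$ and is bounded on each ball, uniformly in $f$.

Let $W=A\jb x^{q+2}$. By \eqref{eq:meandiss}, we can choose $R$ and then $A$, independently of $f$, so that $\mathcal LW\le-|\bar f|$ outside $B_R$ and $W\ge|\phi|$ on $B_R$. The function $g=(\pm\phi-W)_+\in H^1(\pi)$ vanishes on $B_R$, and
\[
\beta^{-1}\pi(\|\nabla g\|^2)=\pi\big[(\mp\bar f+\mathcal LW)g\big]\le0 .
\]
Hence $g=0$, that is, $|\phi|\le W$. Now rescale $B(x,2\jb x^{-\ell})$ to $B_2$. The rescaled drift is bounded uniformly in $x$, so F3 gives $\nabla\phi=O_\infty(1)$. Finally, $\Db\phi=\bar f+\nabla U\cdot\nabla\phi$.
\end{proof}

The next lemma gives a test function for each value $u$ of the stepsize. Its error is of order $\sqrt u$ pointwise, but of order $u$ on average.

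\begin{lemma}[Stepsize-dependent corrector]\label{lem:corrector}
For $0<u\le1$ there are a smooth function $\Phi_u$, which is $C^1$ in $u$, and Borel functions $\chi_u,r_u$ such that, at every point,
\begin{equation}\label{eq:corrector}
\gamma_u*\chi_u=\Phi_u,\qquad \Phi_u-\chi_u=u\,(\bar f+\nabla U\cdot\nabla\Phi_u+r_u).
\end{equation}
The functions $\Phi_u$, $\nabla\Phi_u$, $\partial_u\Phi_u$ and $u\nabla^3\Phi_u$ are $O_\infty(1)$. For each $s\in(0,1]$ there is a Borel function $F_s$ with
\begin{equation}\label{eq:envelope}
\sup_{0<u\le s}\big(|r_u|+u\|\nabla^2\Phi_u\|\big)\le F_s,\qquad F_s=O_\infty(\sqrt s),\qquad F_s=O_1(s).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Define
\begin{gather*}
w_u=\Omega_u\phi-\phi,\qquad v_u=-\mathcal R(\nabla U\cdot\nabla w_u),\qquad \varphi_u=\phi+v_u,\\
\Phi_u=\Omega_u\varphi_u,\qquad r_u=v_u-\nabla U\cdot\Omega_u\nabla v_u .
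\end{gather*}
Since $\Db v_u=v_u+\nabla U\cdot\nabla w_u$, we have almost everywhere
\begin{equation}\label{eq:lap}
\Db\varphi_u=\bar f+\nabla U\cdot\Omega_u\nabla\phi+v_u=\bar f+\nabla U\cdot\nabla\Phi_u+r_u .
\end{equation}
Define $\chi_u$ by the second identity in \eqref{eq:corrector}. Then $\chi_u=(\Omega_u-u\Db)\varphi_u$ as tempered distributions, and \eqref{eq:identity} gives the first identity. It holds at every point because both sides are continuous.

\emph{Step 2: bounds on $v_u$.} A dot denotes $\partial_u$. We have $\dot w_u=-\omega'(-u\Db)\Db\phi$, so F1 gives
\[
\dot w_u=O_\infty(1),\qquad\nabla\dot w_u=O_\infty(u^{-1/2}).
\]
Because $\omega(0)=1$ and $\phi\in C^1$, we have $\nabla w_u\to0$ pointwise as $u\to0$. Hence $\nabla w_u=O_\infty(\sqrt u)$. By F2 and dominated convergence, $v_u$ and $\nabla v_u$ are $O_\infty(\sqrt u)$ and are $C^1$ in $u>0$. Their $u$-derivatives are continuous in $x$, and $\nabla\dot v_u=O_\infty(u^{-1/2})$.

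To improve these bounds, use the product rule for distributions:
\[
\dot v_u=-\operatorname{div}\mathcal R(\dot w_u\nabla U)+\mathcal R(\dot w_u\Delta U).
\]
The field $g=\mathcal R(\dot w_u\nabla U)$ has $g,\nabla g=O_\infty(1)$ and $\Db g=g-\dot w_u\nabla U=O_\infty(1)$. So $\nabla^2g=O_1(1)$ by F3. By A2, the measure $\mu=\dot w_u\Delta U$ satisfies $|\mu|(B(x,s))\le C\jb x^Ns^{d-1}$. For $d\ge2$, the shell at distance about $2^{-i}$ from $x$ contributes at most $C\jb x^N2^{-i/2}$ to $k_{\mathcal R}*|\mu|(x)$. For $d=1$ the kernel is bounded. The region at distance more than one is controlled by exponential decay. Thus $\mathcal R\mu=O_\infty(1)$. By Fubini's theorem, $\nabla k_{\mathcal R}*\mu=O_1(1)$. Altogether,
\begin{equation}\label{eq:v}
\dot v_u=O_\infty(1),\qquad \nabla\dot v_u\ \text{ and }\ u^{-1}\nabla v_u\ \text{ are both }O_\infty(u^{-1/2})\text{ and }O_1(1),
\end{equation}
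where the bounds on $\nabla v_u$ follow by integrating in $u$ from zero.

\emph{Step 3: bounds on $\Phi_u$ and $r_u$.} By \eqref{eq:lap} and Step 2, the functions $\varphi_u$, $\nabla\varphi_u$ and $\Db\varphi_u$ are $O_\infty(1)$. So $\nabla^2\varphi_u=O_1(1)$ by F3. By F1, the functions $\Phi_u$, $\nabla\Phi_u$, $\sqrt u\,\nabla^2\Phi_u$, $u\nabla^3\Phi_u$ and
\[
\dot\Phi_u=-\omega'(-u\Db)\Db\varphi_u+\Omega_u\dot v_u
\]
are $O_\infty(1)$. Next,
\begin{align*}
\dot r_u&=\dot v_u-\nabla U\cdot\big(\Omega_u\nabla\dot v_u+u^{-1}\widetilde\Omega_u\nabla v_u\big),\\
\partial_u(u\nabla^2\Phi_u)&=(\Omega_u+\widetilde\Omega_u)\nabla^2\varphi_u+u\nabla^2\Omega_u\dot v_u .
\end{align*}
By F1 and \eqref{eq:v}, both right-hand sides are $O_\infty(u^{-1/2})$ and $O_1(1)$. For the pointwise bound on $(\Omega_u+\widetilde\Omega_u)\nabla^2\varphi_u$, move one derivative onto the kernel. Since $r_u$ and $u\nabla^2\Phi_u$ tend to zero pointwise as $u\to0$, the function
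\[
F_s=\int_0^s\big(|\dot r_u|+\|\partial_u(u\nabla^2\Phi_u)\|\big)\,du
\]
satisfies \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
Write $S_n(f)=\sum_{k=1}^nt_k\bar f(\theta_k)$. The symbol $Q_k$ denotes a quantity of the form $C(\Lambda(Y_k)+\|G_k\|+\|\varepsilon_k\|)^N$. By Lemma~\ref{lem:moments} and A3, $\|Q_k\|_{L^{2p}}\le C$, uniformly in $k$ and $h$.

\emph{Step 1: a telescoping identity.} Define
\begin{align*}
\mu_k&=\chi_{t_k}(\theta_k)-\Phi_{t_k}(y_k),\\
e_k&=\Phi_{t_{k+1}}(y_{k+1})-\Phi_{t_k}(\theta_k)+t_k\big(\nabla U\cdot\nabla\Phi_{t_k}+r_{t_k}\big)(\theta_k).
\end{align*}
The second identity in \eqref{eq:corrector} gives
\begin{equation}\label{eq:telescope}
t_k\bar f(\theta_k)=\Phi_{t_{k+1}}(y_{k+1})-\Phi_{t_k}(y_k)-\mu_k-e_k .
\end{equation}
Given $\mathcal F_{k-1}$ and $\xi_{k-1}$, the values $t_k$ and $y_k$ are known, and $\theta_k-y_k$ has density $\gamma_{t_k}$. So the first identity in \eqref{eq:corrector} gives $\E[\mu_k|\mathcal F_{k-1}]=0$. Since $\chi_u-\Phi_u=O_\infty(u)$ and $\nabla\Phi_u=O_\infty(1)$, we have $|\mu_k|\le\sqrt h\,Q_k$.

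\emph{Step 2: the local error.} Because $\psi$ is Lipschitz,
\[
|t_{k+1}-t_k|\le Ch\kappa\,\big|\|G_k\|^2+\delta-\alpha\zeta_k\big|\le h^2Q_k .
\]
By the bounds on $\partial_u\Phi_u$ and $\nabla\Phi_u$, replacing $\Phi_{t_{k+1}}(y_{k+1})$ by $\Phi_{t_k}(\theta_k-t_kG_k)$ changes $e_k$ by at most $h^2Q_k$. Expand the latter to second order about $\theta_k$. As $\nabla^3\Phi_u=O_\infty(1/u)$, the remainder is at most $t_k^2Q_k$. Hence
\[
\Big|e_k+t_k\big(G_k-\nabla U(\theta_k)\big)\cdot\nabla\Phi_{t_k}(\theta_k)\Big|\le h^2Q_k+t_k(1+\|G_k\|^2)F_{\psi_+h}(\theta_k).
\]
The second term on the left has mean zero given $\mathcal F_k$, because $t_k$ and $\theta_k$ are $\mathcal F_k$-measurable. With $F=C\jb\cdot^{2\ell}F_{\psi_+h}$, we obtain
\begin{equation}\label{eq:local}
|e_k|\le hQ_k,\qquad|\E[e_k|\mathcal F_k]|\le h^2\E[Q_k|\mathcal F_k]+t_kF(\theta_k).
\end{equation}
By \eqref{eq:envelope}, $F=O_\infty(\sqrt h)$ and $\pi(F)\le Ch$.

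Let $\mathcal M_n(f)=-\sum_{k=1}^n\mu_k-\sum_{k=1}^n(e_k-\E[e_k|\mathcal F_k])$. This is a sum of two martingales, so $\E\mathcal M_n(f)=0$ and $\|\mathcal M_n(f)\|_{L^{2p}}\le C\sqrt{nh}$. Summing \eqref{eq:telescope} and using \eqref{eq:local} gives
\begin{equation}\label{eq:key}
\|S_n(f)-\mathcal M_n(f)\|_{L^{2p}}\le C(1+nh^2)+\Big\|\sum_{k=1}^nt_kF(\theta_k)\Big\|_{L^{2p}} .
\end{equation}

\emph{Step 3: applying the estimate to its own remainder.} The pointwise bound on $F$ in \eqref{eq:key} gives
\begin{equation}\label{eq:half}
\|S_n(f)\|_{L^{2p}}\le C\big(1+\sqrt{nh}+nh^{3/2}\big).
\end{equation}
This holds for every growth exponent $q$, uniformly over the corresponding observables. Now $F\le C\sqrt h\,\jb\cdot^{q'}$ for some $q'$ independent of $f$ and $h$. After decreasing $h_0$, we may therefore apply \eqref{eq:half} to $F/(C\sqrt h)$. Since $\sum_kt_kF(\theta_k)=\pi(F)T_n+S_n(F)$,
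\[
\Big\|\sum_{k=1}^nt_kF(\theta_k)\Big\|_{L^{2p}}\le Cnh^2+C\sqrt h\,\big(1+\sqrt{nh}+nh^{3/2}\big)\le C(1+nh^2).
\]
Returning to \eqref{eq:key}, we get
\[
|\E S_n(f)|\le C(1+nh^2),\qquad\|S_n(f)\|_{L^{2p}}\le C(\sqrt{nh}+nh^2).
\]
When $nh<1$, the second bound follows instead from the trivial estimate $\|S_n(f)\|_{L^{2p}}\le Cnh$.

\emph{Step 4: conclusion.} We have $\mathcal A_n-\pi(f)=S_n(f)/T_n$. H\"older's inequality and \eqref{eq:inverse} with exponent $2p$ give the first bound in (iv). The second follows from $\E T_n\ge1/\E[T_n^{-1}]\ge cnh$. Finally, start from $Y_0=0$ and let $n\to\infty$. By (ii) and Fatou's lemma,
\[
|\pi_h(f)-\pi(f)|\le\liminf_{n\to\infty}\|\mathcal A_n-\pi(f)\|_{L^p}\le Ch,
\]
with $C$ independent of $f$. This proves (iii).
\end{proof}

\end{document}
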